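\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\En}{\mathscr E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{A Folk Theorem and a Sharp Verification Theorem for the Partially
Observed Maximum Principle in Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
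We ask which controls satisfy the partially observed maximum principle, in its
reference probability formulation, when the observation responds to the
control. We treat the time-invariant linear-quadratic-Gaussian problem on a
finite horizon, with correlated noises, unconstrained controls and a nonzero
transfer function of relative degree $\nu$. Although the Hamiltonian is convex,
every number above the optimal value is the cost of a control that satisfies
the maximum principle exactly and has moments of all orders. If the system is
left invertible, such controls are dense for convergence in measure.
Sufficiency is restored by a condition of Denjoy--Carleman type on the moments
of the control energy, and this condition is also necessary for moment classes
with a doubling gauge. In particular, the critical integrability is an
exponential moment of the energy to the power $1/(2\nu+1)$. Under the same
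condition we prove a near-optimality estimate. For controls within distance $R$
of the optimal feedback, the logarithm of its best constant has exact order
$R^{2/(2\nu+1)}$.
\end{abstract}

\textbf{Keywords} Near-Optimal Control, Partial Observation, Maximum Principle,
Verification Theorem, Denjoy--Carleman Condition

\section{Introduction}

Near-optimal controls are useful only if they can be recognized. The optimal
value is usually unknown, so one checks that a candidate almost satisfies the
maximum principle and then appeals to a verification theorem. For completely
observed diffusions, Zhou \cite{Zhou} showed that this is legitimate when the
Hamiltonian and the terminal cost have the appropriate convexity.

Under partial observation, it is customary to fix a reference probability under
which the observation is a Brownian motion, and to regard the Girsanov density
as an additional state. The maximum principle then contains an additional
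adjoint equation; see Li and Tang \cite{LT} and Tang \cite{Tang}. Wang, Wu and
Xiong \cite{WWX} derived it for forward-backward systems with correlated noises
and controls with eighth moments. Meng, Shi and Tang lowered this requirement
to fourth moments in \cite{MST1}. In \cite{MST2} they gave necessary and
sufficient conditions for near-optimality on a compact control domain. The
sufficient conditions in both papers assume that the observation drift depends
on neither the state nor the control.

Less is known about sufficiency when the observation carries a signal. Zhang,
Li and Xiong \cite{ZLX} gave a second-order condition for local optimality.
Sun, Wen, Xiong and Xu \cite{SWXX} proved the necessary condition for a linear
observation and controls of bounded energy, and used it to construct
near-optimal controls. For linear systems one can also vary the control with
the noises frozen, as in \cite{WWX2}. Convexity then gives sufficiency, but of
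a different condition, which lacks the additional adjoint equation. Stationary
points of the linear-quadratic-Gaussian (LQG) cost have also been studied over
finite-dimensional families of linear controllers. Non-minimal realizations can
be stationary and suboptimal \cite{TZL}, while full-order controllers have no
spurious local minima \cite{ZT}. Stationarity under all adapted perturbations,
which is what the maximum principle expresses, is a much stronger requirement.

Our purpose is to find out what the maximum principle of \cite{MST1,MST2} says
about a control once the observation responds to it. We do this for the
time-invariant LQG problem with correlated noises. This model satisfies the
convexity hypotheses of \cite{MST2}. It has no backward state, and its
observation drift, cost gradients and control domain are unbounded. Call a
control \emph{extremal} if it satisfies the maximum principle exactly, and let
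$\nu<\infty$ be the relative degree from control to observation drift. We prove
three results.
\begin{enumerate}
\item The costs of the extremals fill the half-line $[V,\infty)$, where $V$ is
the optimal value. The extremals can be chosen so that $\sup_t|u(t)|$ has all
moments under both the reference and the physical probability. For left
invertible systems they are dense in measure (Theorem \ref{thm:folk}).
\item If the moments of $\int_0^T|u|^2dt$ satisfy a condition of
Denjoy--Carleman type, then $J(u)-V$ is bounded by a weighted square norm of
the conditional gradient of the Hamiltonian (Theorem \ref{thm:ver}).
\item This condition is sharp among moment classes with a doubling gauge, and
so is the exponent in the weight (Theorem \ref{thm:sharp}).
\end{enumerate}
For example, let $dx=u\,dt$ and $dY=x\,dt+dW^u$, and minimize
$\frac12\E^u\int_0^Tu^2dt$. An extremal with
$\E^u\exp\{(\int_0^Tu^2dt)^{1/3}\}<\infty$ is zero. If $1/3$ is replaced by any
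smaller positive exponent, there are extremals of every positive cost.

The name ``folk theorem'' is borrowed from repeated games, and so is the idea
of sustaining inefficient behaviour by a promised continuation cost
\cite{APS,San}. We extinguish the promise by repeated bets, much as in the
suicide strategies of Harrison and Pliska \cite{HP}. The use of exponential
moments to restore uniqueness is familiar from scalar quadratic backward
equations \cite{DHR}. Our criterion is closer to T\"acklind's uniqueness classes
for the heat equation \cite{Tac}, and its proof uses the weighted supremum that
Bang \cite{Bang} introduced for quasi-analytic functions.

Section 2 sets up the problem and recalls the separation formula. Section 3
contains the three theorems and their proofs, and Section 4 concludes.

\section{Formulation of Problem}

Fix $T>0$. Let $W$ and $Y$ be independent standard Brownian motions, of
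dimensions $d_1$ and $d$, on a complete probability space $(\Omega,\F,\PP)$. We
write $\{\F_t\}$ for their joint augmented filtration and $\{\F^Y_t\}$ for that
of $Y$. Unless we say otherwise, ``adapted'' means progressively measurable for
$\{\F_t^Y\}$. The letter $C$ denotes a positive constant whose value may
change.

The state $x\in\R^n$ and the observation $Y$ obey
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=(Ax+Bu)\,dt+\sigma_1\,dW+\sigma_2\,dW^u,\qquad x(0)=x_0,\\
dY&=Hx\,dt+dW^u,
\end{aligned}\right.
\end{equation}
where $u\in\R^k$ and the matrices are constant. The second equation defines
$W^u$. With $\bar A=A-\sigma_2H$, the first reads
$dx=(\bar Ax+Bu)dt+\sigma_1dW+\sigma_2dY$. Put
\[
\rho^u(t)=\exp\Big\{\int_0^t\langle Hx,dY\rangle-\frac12\int_0^t|Hx|^2ds\Big\},
\qquad d\PP^u=\rho^u(T)\,d\PP,\qquad \En(u)=\int_0^T|u|^2dt .
\]

\begin{definition}
An adapted process $u$ is admissible if $\En(u)<\infty$ $\PP$-a.s.,
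$\E\rho^u(T)=1$, and $\En(u)$ has moments of all orders under $\PP^u$. We write
$\A$ for the set of admissible controls.
\end{definition}

For $u\in\A$, the probability $\PP^u$ is equivalent to $\PP$, and $(W,W^u)$ is
a Brownian motion under it. We write
\[
\E^u_t=\E^u[\,\cdot\,|\F^Y_t],\qquad \|w\|_u^2=\E^u\int_0^T|w|^2dt .
\]
If $w$ is bounded and adapted, then $u+w\in\A$. Indeed, the state changes by
the bounded solution of $\dot x^1=\bar Ax^1+Bw$, $x^1(0)=0$, and
\begin{equation}\label{ratio}
\frac{\rho^{u+w}(T)}{\rho^u(T)}
=\exp\Big\{\int_0^T\langle Hx^1,dW^u\rangle-\frac12\int_0^T|Hx^1|^2dt\Big\}
\end{equation}
has mean one and all moments under $\PP^u$.

\begin{pro}
Given symmetric matrices $Q,G\ge0$, find $V=\inf_{u\in\A}J(u)$, where
\[
J(u)=\frac12\E^u\Big[\int_0^T\big(\langle Qx,x\rangle+|u|^2\big)dt
+\langle Gx(T),x(T)\rangle\Big].
\]
\end{pro}

A positive definite weight on $u$ can be absorbed into $B$. Our first
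assumption says that the observation responds to the control.

\begin{ass}\label{ass:1}
$HA^{j-1}B\ne0$ for some $j\ge1$. The least such $j$ is called the relative
degree and is denoted by $\nu$.
\end{ass}

The second assumption is stronger, and is used only for the density statement.

\begin{ass}\label{ass:2}
The system is left invertible: $H(z-A)^{-1}B$ has rank $k$ for some $z$.
\end{ass}

\begin{definition}
A doubling gauge is a positive nondecreasing sequence $b=(b_j)_{j\ge1}$ with
$\sup_jb_{2j}/b_j<\infty$. Its moment class is
\[
\A\{b\}=\Big\{u\in\A:\ \sup_{j\ge1}
\frac{\|\En(u)\|_{L^j(\PP^u)}}{j\,b_j}<\infty\Big\}.
\]
\end{definition}

For each doubling gauge there are constants $C,\gamma$ such that
\begin{equation}\label{doubling}
b_i\le C(1+i/j)^\gamma\,b_j\qquad(i,j\ge1).
\end{equation}

We end this section with the separation formula. Let $\Sigma$ and $\Pi$ solve
\begin{align*}
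\dot\Sigma&=\bar A\Sigma+\Sigma\bar A^\top+\sigma_1\sigma_1^\top
-\Sigma H^\top H\Sigma,&\Sigma(0)&=0,\\
-\dot\Pi&=\Pi A+A^\top\Pi+Q-\Pi BB^\top\Pi,&\Pi(T)&=G,
\end{align*}
and put $K=\Sigma H^\top+\sigma_2$. The filter $\hat x$ and the innovation $I$
are defined by
\begin{equation}\label{filter}
d\hat x=(A\hat x+Bu)\,dt+K\,dI,\qquad dI=dY-H\hat x\,dt,\qquad
\hat x(0)=x_0,\quad I(0)=0 .
\end{equation}
The \emph{deviation} of $u$ from the optimal feedback, and the accumulated
excess cost, are
\[
v=u+B^\top\Pi\hat x,\qquad S(t)=\frac12\int_0^t|v|^2ds .
\]
Let $u^0$ be the control with $v=0$. It is admissible, being a linear feedback
with bounded coefficients. Write $\PP^0$ for its probability and $I^0$ for its
innovation. By \eqref{filter}, $I^0$ generates $\{\F^Y_t\}$.

Let $\Phi(s,t)$ be the transition matrix of $A-KH-BB^\top\Pi$, and put
\[
\kappa(s,t)=H\Phi(s,t)B,\qquad (\TT w)(s)=\int_0^s\kappa(s,t)w(t)\,dt .
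\]
Subtracting the equations \eqref{filter} for $u$ and $u^0$ gives
\begin{equation}\label{uv}
u(s)=u^0(s)+v(s)-B^\top\Pi(s)\int_0^s\Phi(s,t)Bv(t)\,dt,\qquad
I=I^0-\int_0^\cdot\TT v\,ds .
\end{equation}
Thus a control can be prescribed through its deviation, and every bounded
adapted $v$ gives an admissible control. Since $K$ is smooth, \eqref{filter}
also gives the pathwise bounds
\begin{equation}\label{energy}
\En(u)\le C(S(T)+\Gamma),\qquad S(T)\le C(\En(u)+\Gamma),\qquad
\Gamma=1+\sup_t|I(t)|^2 .
\end{equation}

\begin{lemma}[Separation, cf.\ \cite{Won}]\label{lem:sep}
Let $u\in\A$. On $\F^Y_t$ the density of $\PP^u$ is
\[
\hat\rho^u(t)=\exp\Big\{\int_0^t\langle H\hat x,dY\rangle
-\frac12\int_0^t|H\hat x|^2ds\Big\}.
\]
Under $\PP^u$, the process $I$ is an $\{\F^Y_t\}$-Brownian motion, and
\begin{equation}\label{sep}
J(u)=V+\E^uS(T).
\end{equation}
\end{lemma}

\begin{proof}
We recall why the classical result covers every $u\in\A$. The error
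$\tilde x=x-\hat x$ solves
$d\tilde x=\bar A\tilde x\,dt+\sigma_1dW-\Sigma H^\top dI$, and
\[
\rho^u(t)=\hat\rho^u(t)\exp\Big\{\int_0^t\langle H\tilde x,dI\rangle
-\frac12\int_0^t|H\tilde x|^2ds\Big\}.
\]
Both $\tilde x$ and the last factor are functionals of $(W,I)$ that do not
involve $u$. Under $\PP$, the process $W$ is independent of $Y$, and the law of
$I$ is absolutely continuous with respect to Wiener measure, with equivalence
for $u=0$. The Kalman--Bucy theorem for $u=0$ therefore shows, for every $u$,
that the last factor has conditional mean one given $\F^Y_t$, and that under
$\PP^u$ the conditional law of $\tilde x(t)$ is $N(0,\Sigma(t))$. The statement
on $I$ follows from Girsanov's theorem. It\^o's formula for
$\langle\Pi\hat x,\hat x\rangle$ shows that $J(u)-\E^uS(T)$ does not depend on
$u$, and taking $u=u^0$ identifies it as $V$.
\end{proof}

In particular, $\|\Gamma\|_{L^j(\PP^u)}\le Cj$ for all $j\geq1$.

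\section{Main Results}

We first write down the maximum principle of \cite{MST1,MST2} for our problem.
The Hamiltonian is
\[
\mathcal H=\tfrac12\langle Qx,x\rangle+\tfrac12|u|^2+\langle Ax+Bu,p\rangle
+\langle\sigma_1,q_1\rangle+\langle\sigma_2,q_2\rangle+\langle R_2,Hx\rangle .
\]
It is convex in $(x,u)$ for all values of the adjoint variables. For $u\in\A$
the adjoint equations are
\begin{equation}\label{adj}
\left\{\begin{aligned}
dr&=-\tfrac12\big(\langle Qx,x\rangle+|u|^2\big)dt
+\langle R_1,dW\rangle+\langle R_2,dW^u\rangle,\\
dp&=-\big[Qx+A^\top p+H^\top(R_2-\sigma_2^\top p)\big]dt+q_1\,dW+q_2\,dW^u,\\
r(T)&=\tfrac12\langle Gx(T),x(T)\rangle,\qquad p(T)=Gx(T).
\end{aligned}\right.
\end{equation}
The martingale representation property survives an equivalent change of
probability \cite[Theorem III.5.24]{JS}. Hence under $\PP^u$ it holds for
$(W,W^u)$ in $\{\F_t\}$ and for $I$ in $\{\F^Y_t\}$. In particular, \eqref{adj}
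has a unique square integrable $\{\F_t\}$-adapted solution.

\begin{definition}
The conditional gradient of $u\in\A$ is
$g(t)=\E^u_t[\mathcal H_u(t)]=u(t)+B^\top\E^u_t[p(t)]$. The control is an
extremal if $g=0$.
\end{definition}

For $\Xi\in L^2(\F^Y_T,\PP^u)$, write
$\Xi=\E^u\Xi+\int_0^T\langle Z,dI\rangle$ and define
\begin{equation}\label{L}
(\LL\Xi)(t)=-\E^u_t\int_t^T\kappa(s,t)^\top Z(s)\,ds
=-\E^u_t\Big[\Xi\int_t^T\kappa(s,t)^\top dI(s)\Big].
\end{equation}
Then $\|\LL\Xi\|_u\le C\|\Xi\|_{L^2(\PP^u)}$, and for square integrable adapted
$w$,
\begin{equation}\label{dual}
\E^u\int_0^T\langle\LL\Xi,w\rangle\,dt
=-\E^u\Big[\Xi\int_0^T\langle\TT w,dI\rangle\Big].
\end{equation}

\begin{lemma}\label{lem:grad}
Let $u\in\A$ and $\tilde g=v-\LL S(T)$. For every bounded adapted $w$,
\begin{equation}\label{der}
\frac{d}{d\delta}J(u+\delta w)\Big|_{\delta=0}=\E^u\int_0^T\langle g,w\rangle\,dt .
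\end{equation}
For every nonnegative nondecreasing adapted process $M$,
\begin{equation}\label{equiv}
C^{-1}\E^u\int_0^TM|g|^2dt\le\E^u\int_0^TM|\tilde g|^2dt
\le C\,\E^u\int_0^TM|g|^2dt ,
\end{equation}
where $C$ depends only on the data. In particular, $u$ is an extremal if and
only if $v=\LL S(T)$.
\end{lemma}

\begin{proof}
Use \eqref{ratio} to write $J(u+\delta w)$ as an expectation under $\PP^u$. All
factors have all moments, so we may differentiate under the expectation. By the
equation for $r$ and the It\^o isometry, the derivative is
\[
\E^u\Big[\int_0^T\big(\langle Qx+H^\top R_2,x^1\rangle+\langle u,w\rangle\big)dt
+\langle Gx(T),x^1(T)\rangle\Big].
\]
It\^o's formula for $\langle p,x^1\rangle$ turns this into \eqref{der}.

By \eqref{uv}, the deviation of $u+\delta w$ is $v+\delta w'$, where each of the
maps $w\mapsto w'$ and $w'\mapsto w$ is the identity plus a Volterra operator
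with a bounded deterministic kernel. Lemma \ref{lem:sep} gives
\[
J(u+\delta w)-V=\frac12\E^u\Big[\exp\Big\{\delta\int_0^T\langle\TT w',dI\rangle
-\frac{\delta^2}2\int_0^T|\TT w'|^2dt\Big\}\int_0^T|v+\delta w'|^2dt\Big].
\]
By \eqref{dual}, the derivative at zero is
$\E^u\int_0^T\langle\tilde g,w'\rangle dt$. Comparing with \eqref{der}, we
obtain $\tilde g(t)=g(t)+\E^u_t\int_t^Tk_1(s,t)g(s)ds$ for a bounded
deterministic kernel $k_1$, and a formula of the same kind with $g$ and
$\tilde g$ exchanged. Now \eqref{equiv} follows from Jensen's inequality and
$M(t)\le M(s)$.
\end{proof}

We shall solve the equation $v=\LL S(T)$ by making $S(T)$ a sum of simple bets.
Under Assumption \ref{ass:1}, fix a unit vector $\ell\in\R^d$ with
$(HA^{\nu-1}B)^\top\ell\ne0$. The \emph{bet} on $[a,a+3\tau]\subset[0,T]$ is
$\chi=\chi_1\chi_3$, where
\[
\chi_1=\sgn\langle\ell,I(a+\tau)-I(a)\rangle,\qquad
\chi_3=\sgn\langle\ell,I(a+3\tau)-I(a+2\tau)\rangle,
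\]
and $\sgn0=1$. The key fact is that the lower bound in \eqref{block} below
holds on every path.

\begin{lemma}\label{lem:bet}
Let Assumption \ref{ass:1} hold. There are constants $\tau_*>0$ and
$0<c_1\le c_2$ such that every bet with $\tau\le\tau_*$ has the following
properties.
\begin{enumerate}
\item[(i)] $\LL\chi$ is a nonanticipative functional of $I$ that does not
depend on $u$ and vanishes outside $[a,a+3\tau]$. If $\alpha$ is bounded and
$\F^Y_a$-measurable, then $\LL(\alpha\chi)=\alpha\LL\chi$.
\item[(ii)] For every path of $I$,
\begin{equation}\label{block}
|\LL\chi|\le C\tau^{\nu-1/2},\qquad
c_1\tau^{2\nu}\le\frac12\int_0^T|\LL\chi|^2dt\le c_2\tau^{2\nu}.
\end{equation}
\item[(iii)] On each third of $[a,a+3\tau]$, with the earlier path fixed,
$(\LL\chi)(t)$ is Lipschitz in $I$ for the supremum norm, with a constant that
is integrable in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
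Variation of constants gives
\begin{equation}\label{voc}
\kappa(s,t)=He^{A(s-t)}B-\int_t^sHe^{A(s-t')}
\big[K(t')\kappa(t',t)+BB^\top\Pi(t')\Phi(t',t)B\big]dt' .
\end{equation}
Since $He^{As}B=O(s^{\nu-1})$, Gronwall's lemma yields
$\kappa(s,t)=O((s-t)^{\nu-1})$. Substituting this back, we get
\begin{equation}\label{kernel}
\kappa(s,t)=\frac{(s-t)^{\nu-1}}{(\nu-1)!}HA^{\nu-1}B+O\big((s-t)^\nu\big).
\end{equation}

We use the second formula in \eqref{L}. The bet is centred, independent of
$\F^Y_a$, and even in the increments of $I$ after $a$. Conditioning on $\F^Y_a$
therefore shows that $\LL(\alpha\chi)(t)=0$ for $t\le a$. For $t\ge a$ the
factor $\alpha$ comes out of the conditional expectation, and for
$t\ge a+3\tau$ the result is zero. Let $\phi_s$ be the density of $N(0,s)$.
Independence of increments and Gaussian integration by parts give
\[
(\LL\chi)(t)=
\begin{cases}
\displaystyle-2\phi_\tau(0)\,\E^u_t[\chi_1]
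\int_{a+2\tau}^{a+3\tau}\kappa(s,t)^\top\ell\,ds,& a\le t\le a+2\tau,\\[3mm]
\displaystyle-2\chi_1\,\phi_{a+3\tau-t}\big(\langle\ell,I(t)-I(a+2\tau)\rangle\big)
\int_t^{a+3\tau}\kappa(s,t)^\top\ell\,ds,& a+2\tau<t<a+3\tau .
\end{cases}
\]
On the first third,
$\E^u_t[\chi_1]=2\int_0^{\langle\ell,I(t)-I(a)\rangle}\phi_{a+\tau-t}(z)dz$,
which has Lipschitz constant $O((a+\tau-t)^{-1/2})$. These formulas and
\eqref{kernel} prove (i), (iii) and the upper bounds in (ii). On the middle
third, $\E^u_t[\chi_1]=\chi_1=\pm1$. There \eqref{kernel} bounds $|\LL\chi|$
below by a positive multiple of $\tau^{\nu-1/2}$ when $\tau$ is small. This
proves the lower bound.
\end{proof}

Let $0\le t_0<T$. A \emph{smooth functional} is a variable
$\Xi=f(I(s_1),\dots,I(s_m))$ with $s_i\le t_0$ and $f\in C_b^\infty$ that is
centred under Wiener measure. By \eqref{L}, $\LL\Xi$ is then a bounded
Lipschitz nonanticipative functional of $I$. It does not depend on $u$, and it
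vanishes after $t_0$.

In the next lemma, $D_i$ should be read as a debt: excess cost that has been
promised but not yet incurred.

\begin{lemma}\label{lem:debt}
Let Assumption \ref{ass:1} hold. There are $\lambda,C>0$ and $\zeta\in(0,1)$,
depending only on the data, with the following property. Let
$\tau_*\ge\tau_1\ge\tau_2\ge\cdots>0$ be a finite or infinite sequence, with
\[
t_i=t_{i-1}+6\tau_i\le T,\qquad L_i=\lambda\tau_i^{-2\nu}.
\]
Let $\Xi$ be a smooth functional and $c$ a number such that, on every path,
\[
D_0:=c+\Xi-\frac12\int_0^{t_0}|\LL\Xi|^2dt\in[0,L_1].
\]
Then there are an adapted process $v$, equal to $\LL\Xi$ on $[0,t_0]$, and
$\F^Y_{t_i}$-measurable variables $D_i$ such that for $i\ge1$
\begin{equation}\label{cap}
0\le D_i\le L_i,\qquad |v|^2\le CD_{i-1}/\tau_i\quad\text{on }(t_{i-1},t_i].
\end{equation}
If $u\in\A$ has deviation $v$ on $[0,t_i]$, then
\begin{equation}\label{ident}
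\E^u[S(t_i)+D_i]=c,\qquad \LL\big(S(t_i)+D_i\big)=v\mathbf 1_{[0,t_i]},
\end{equation}
and under both $\PP^u$ and $\PP^0$,
\begin{equation}\label{decay}
\|D_i\|_{L^j}\le L_i\,\zeta^{i/j}\qquad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
Set $v=\LL\Xi$ on $[0,t_0]$. To \emph{play} a bet $\chi$ with a stake $\alpha$,
known when the bet begins, means to set $v=\alpha\LL\chi$ on its interval and
to replace the current debt $D$ by
\begin{equation}\label{update}
D'=D+\alpha\chi-\frac{\alpha^2}2\int_0^T|\LL\chi|^2dt .
\end{equation}
These rules express $v$ through $I$, while $I=I^0-\int_0^\cdot\TT v\,ds$. By
Lemma \ref{lem:bet}(iii), Picard iteration solves this equation path by path,
first on $[0,t_0]$ and then on successive thirds of the bets. Hence $v$ is an
adapted functional of the observation.

Put $\theta=c_1/(4c_2)\le1/4$ and $\lambda=1/(2c_2\theta^2)$. Let
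$\mu\in(0,1]$ be a constant to be chosen in Step 2. On $(t_{i-1},t_i]$ we play
at most two bets, and we set $v=0$ for the rest of the interval. Assume by
induction that $D=D_{i-1}\in[0,L_i]$.

The first bet has length $3\mu\tau_i$ and stake $\alpha=\pm\theta D$, with a
sign specified in Step 2. By \eqref{block}, the last term in \eqref{update} is
at most $\theta^2DL_ic_2\tau_i^{2\nu}=D/2$. Thus
\begin{equation}\label{first}
0\le D'\le D+\alpha\chi\le(1+\theta)L_i .
\end{equation}
If $D'\le L_i$, put $D_i=D'$. Otherwise play a second bet, of length $3\tau_i$,
with stake
\[
\alpha'=\big(D'/(2c_2\tau_i^{2\nu})\big)^{1/2}=\theta(D'L_i)^{1/2}\le\theta D',
\]
and let $D_i$ be the resulting debt. For this bet the last term in
\eqref{update} lies between $2\theta D'$ and $D'/2$. Whatever the outcome,
\[
0\le D_i\le(1-\theta)D'\le(1-\theta^2)L_i\le L_i .
\]
As $L_i\le L_{i+1}$, the induction continues. The bound on $v$ in \eqref{cap}
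follows from \eqref{block} and the sizes of the stakes.

Summing \eqref{update} gives $S(t_i)+D_i=c+\Xi+\sum\alpha\chi$, where the sum
runs over the bets played before $t_i$. Together with Lemma \ref{lem:bet}(i),
this proves \eqref{ident}.

\emph{Step 2: decay.}
Put $a=t_{i-1}$, and let $\alpha,\chi$ refer to the first bet. Under $\PP^u$
this bet is fair given $\F^Y_a$. Under $\PP^0$ we have
$dI=dI^0-(\beta+\beta')dt$ on its interval, where $I^0$ is a Brownian motion
and
\[
\beta=\TT(v\mathbf 1_{[0,a]}),\qquad\beta'=\TT(v\mathbf 1_{(a,T]}).
\]
The whole function $\beta$ is $\F^Y_a$-measurable. Let $\bar\chi$ be the mean of
$\chi$ for a Brownian motion with the given drift $-\beta$, and choose the sign
of $\alpha$ so that $\alpha\bar\chi\le0$. By \eqref{block} and \eqref{kernel},
\[
\int_a^{a+3\mu\tau_i}|\beta'|^2dt\le C\alpha^2(\mu\tau_i)^{4\nu}\le C\mu^{4\nu}.
\]
We remove the drift $\beta'$ by Girsanov's theorem and apply Pinsker's
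inequality, conditionally on $\F_a^Y$. This gives
\[
\PP^0(\alpha\chi>0\,|\,\F^Y_a)\le\tfrac12+C\mu^{2\nu}.
\]
Since $D_i\le D'$, it follows from \eqref{first} that, under either
probability, the conditional mean of $\sqrt{D_i}$ given $\F^Y_a$ is at most
$\zeta\sqrt{D_{i-1}}$, where
\[
\zeta=\tfrac12\big(\sqrt{1+\theta}+\sqrt{1-\theta}\,\big)+C\mu^{2\nu}.
\]
Fix $\mu$ so small that $\zeta<1$. Then $\sqrt{D_i}$ has mean at most
$\zeta^i\sqrt{L_1}$. As $D_i^j\le L_i^{j-1/2}\sqrt{D_i}$, we obtain
\eqref{decay}.
\end{proof}

Our first theorem shows that the maximum principle puts no restriction on the
cost.

\begin{theorem}[Folk Theorem]\label{thm:folk}
Let Assumption \ref{ass:1} hold, and let $b$ be a doubling gauge with
$\sum_jb_j^{-1/(2\nu)}<\infty$. Let $\mathcal X$ be the set of extremals
$u\in\A\{b\}$ for which $\sup_t|u(t)|$ has moments of all orders under both
$\PP$ and $\PP^u$.
\begin{enumerate}
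\item[(i)] $\{J(u):u\in\mathcal X\}=[V,\infty)$.
\item[(ii)] Let Assumption \ref{ass:2} hold as well. For every $\bar u\in\A$
and $t_0<T$ there are $u_m\in\mathcal X$ such that
$\int_0^{t_0}|u_m-\bar u|^2dt\to0$ in $\PP$-probability. Consequently
$\mathcal X$ is dense in $\A$ for convergence in $dt\otimes\PP$-measure.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: infinitely many bets.}
Let $t_0<T$, let $\Xi$ be a smooth functional, and let $c$ be such that
$D_0\ge0$ on every path. We claim that some $u\in\mathcal X$ has cost $V+c$ and
deviation $\LL\Xi$ on $[0,t_0]$. Part (i) is the case $t_0=0$, $\Xi=0$,
$c\ge0$. In this step constants may depend on $b$, $t_0$, $\Xi$ and $c$.

Apply Lemma \ref{lem:debt} with $\tau_i=\delta b_i^{-1/(2\nu)}$, so that
$L_i=\lambda\delta^{-2\nu}b_i$. Its hypotheses hold for small $\delta$. Put
$v=0$ from time $\lim t_i$ on, and define $u$ by \eqref{uv}. By
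\eqref{doubling}, $L_i$ and $1/\tau_i$ grow at most polynomially. Hence
\eqref{cap} and \eqref{decay} give, under $\PP^0$,
\begin{equation}\label{supv}
\big\|\sup_t|v(t)|^2\big\|_{L^j}
\le C+C\sum_{i\ge1}\tau_{i+1}^{-1}L_i\,\zeta^{i/j}<\infty\qquad(j\ge1).
\end{equation}
The filter $\hat x^0$ of $u^0$ is Gaussian under $\PP$. For small $\epsilon>0$,
the Cauchy--Schwarz inequality therefore gives
\[
\E\big[\hat\rho^{u^0}(T)^{-\epsilon}\big]\le
\Big(\E\exp\Big\{(2\epsilon^2+\epsilon)\int_0^T|H\hat x^0|^2dt\Big\}\Big)^{1/2}
<\infty .
\]
This says that $d\PP/d\PP^0\in L^{1+\epsilon}(\PP^0)$ on $\F^Y_T$. By H\"older's
inequality and \eqref{uv}, $\sup_t|v|$ and $\sup_t|u|$ have all moments under
$\PP$.

Let $u^{(i)}\in\A$ have the bounded deviation $v\mathbf 1_{[0,t_i]}$. Then
$\En(u^{(i)}-u)\to0$ a.s., so $\rho^{u^{(i)}}(T)\to\rho^u(T)$ in probability. By
\eqref{energy} and \eqref{ident},
\[
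\E\big[\rho^{u^{(i)}}(T)\log\rho^{u^{(i)}}(T)\big]
=\frac12\E^{u^{(i)}}\int_0^T|Hx^{u^{(i)}}|^2dt\le C(1+c).
\]
These densities are thus uniformly integrable, and $\E\rho^u(T)=1$.

The probabilities $\PP^u$ and $\PP^{u^{(i)}}$ agree on $\F_{t_i}$, so
\eqref{decay} and \eqref{supv} also hold under $\PP^u$. Moreover, $I$ is a
Brownian motion under $\PP^u$: it has that law under every $\PP^{u^{(i)}}$, and
both the densities and the innovations converge. By \eqref{filter},
$\sup_t|u|$ has all moments under $\PP^u$, and so $u\in\A$. By \eqref{cap},
\eqref{decay} and \eqref{doubling},
\[
\|S(T)\|_{L^j(\PP^u)}\le C+C\sum_{i\ge1}b_i\zeta^{i/j}
\le C+Cb_j\sum_{i\ge1}(1+i/j)^\gamma\zeta^{i/j}\le Cjb_j .
\]
With \eqref{energy}, this shows that $u\in\A\{b\}$.

Finally, $D_i\to0$ and $S(t_i)\to S(T)$ in $L^2(\PP^u)$. Passing to the limit in
\eqref{ident}, we get $\E^uS(T)=c$ and $\LL S(T)=v$. The claim follows from
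Lemmas \ref{lem:sep} and \ref{lem:grad}.

\emph{Step 2: the range of $\LL$.}
Under Assumption \ref{ass:2}, $\TT$ is injective on $L^2(0,t_0;\R^k)$. To see
this, suppose that $\TT w'=0$ on $[0,t_0]$, and put
$\xi(s)=\int_0^s\Phi(s,t)Bw'(t)dt$. Then $H\xi=0$, so that $\dot\xi=A\xi+Bw$
with $w=w'-B^\top\Pi\xi$. The transfer matrix has a rational left inverse,
which becomes strictly proper after division by some power $z^m$. Convolving
$H\xi$ with the corresponding causal kernel gives the $m$-fold integral of $w$.
Hence $w=0$ on $[0,t_0]$, and then $\xi=0$ and $w'=0$ there.

Now work on Wiener space over $[0,t_0]$. If a square integrable nonanticipative
process $w$ is orthogonal to $\LL\Xi$ for every smooth $\Xi$, then
\eqref{dual} gives $\int_0^{t_0}\langle\TT w,dI\rangle=0$, and so $w=0$. The
processes $\LL\Xi$ are therefore dense among such processes.

\emph{Step 3: proof of (ii).}
Write $|\cdot|_2$ for the norm of $L^2(0,t_0)$. By \eqref{uv} it suffices to
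approximate the deviation $\bar v$ of $\bar u$. Since $I^0$ generates
$\{\F^Y_t\}$, we may assume that $\bar v=\varphi(I^0)$, where $\varphi$ is a
bounded nonanticipative functional that is Lipschitz for the supremum norm. For
a path $\omega$, let $\Theta(\omega)$ solve
$\Theta=\omega+\int_0^\cdot\TT\varphi(\Theta)ds$, and put
$\varphi^*=\varphi\circ\Theta$.

By Step 2 there are smooth $\Xi_m$ with $\LL\Xi_m\to\varphi^*$ in $L^2$ on
Wiener space. By Step 1, with $c$ large, there is $u_m\in\mathcal X$ whose
deviation $v_m$ equals $(\LL\Xi_m)(I_m)$ on $[0,t_0]$, where $I_m$ is its
innovation. Thus $\E^{u_m}|v_m-\varphi^*(I_m)|_2^2\to0$. Since
\[
I^0-\Theta(I_m)=\int_0^\cdot\TT\big(v_m-\varphi^*(I_m)\big)ds
\]
and $\varphi$ is Lipschitz, we also have $\E^{u_m}|v_m-\bar v|_2^2\to0$. The
relative entropy of $\PP^{u_m}$ with respect to $\PP^{\bar u}$ on $\F^Y_{t_0}$
equals $\frac12\E^{u_m}|\TT(v_m-\bar v)|_2^2$, which tends to zero. By
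Pinsker's inequality, $|v_m-\bar v|_2\to0$ in $\PP^{\bar u}$-probability, and
hence in $\PP$-probability.
\end{proof}

\begin{rmk}
Assumption \ref{ass:1} is necessary. If it fails, then $\kappa=0$ by
\eqref{voc}, so that $\tilde g=v$ and $J(u)-V\le C\|g\|_u^2$ on all of $\A$.
\end{rmk}

We next show that a growth condition on the moments restores sufficiency, for
near-optimality as well as for optimality.

\begin{theorem}[Sufficient Maximum Principle]\label{thm:ver}
Let Assumption \ref{ass:1} hold, and let $b$ be a doubling gauge with
\begin{equation}\label{DC}
\sum_{j\ge1}b_j^{-1/(2\nu)}=\infty .
\end{equation}
Then every $u\in\A\{b\}$ satisfies
\begin{equation}\label{ver}
J(u)-V\le C\,\E^u\int_0^T\exp\big\{CS(t)^{1/(2\nu+1)}\big\}\,|g(t)|^2dt,
\end{equation}
where $C$ depends on neither $u$ nor $b$. In particular, every extremal in
$\A\{b\}$ is optimal.
\end{theorem}

\begin{proof}
Write $S(T)=\E^uS(T)+\int_0^T\langle Z,dI\rangle$. For $j\ge0$ put
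\[
F_j(t)=\E^u\int_t^T\frac{S^j}{j!}\,dS,\qquad
f_j(t)=\E^u\int_t^T\frac{S^j}{j!}\,|\tilde g|^2ds .
\]
Then $F_0(0)=J(u)-V$.

\emph{Step 1: a chain of inequalities.}
We claim that, with $C_0$ depending only on the data,
\begin{equation}\label{chain}
F_j\le f_j+\mathcal RF_{j+1},\qquad\text{where}\quad
(\mathcal RF)(t)=C_0\int_t^T\frac{(s-t)^{2\nu-1}}{(2\nu-1)!}F(s)\,ds .
\end{equation}
We have $\frac12|v|^2\le|\tilde g|^2+|\LL S(T)|^2$. Since $S$ is adapted and
nondecreasing, \eqref{L}, \eqref{kernel} and Jensen's inequality give
\begin{align}
\E^u\int_t^TS^j|\LL S(T)|^2ds
&\le C\,\E^u\int_t^T\Big(\int_s^T(t'-t)^{\nu-1}S(t')^{j/2}|Z(t')|\,dt'\Big)^2ds
\notag\\
&\le4C\,\E^u\int_t^T(t'-t)^{2\nu}S(t')^j|Z(t')|^2dt'\notag\\
&=8\nu C\int_t^T(s-t)^{2\nu-1}\,\E^u\int_s^TS^j|Z|^2dt'\,ds .\label{hardy}
\end{align}
The middle step is Hardy's inequality,
$\int_t^T(\int_s^Tf)^2ds\le4\int_t^T(s-t)^2f(s)^2ds$. For every $t'$,
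\[
\E^u_{t'}\int_{t'}^T|Z|^2ds\le\E^u_{t'}\big(S(T)-S(t')\big)^2
=2\,\E^u_{t'}\int_{t'}^T\big(S(T)-S\big)\,dS .
\]
Writing $S^j=S(s)^j+\int_s^\cdot d(S^j)$ and using Fubini's theorem, we deduce
\[
\E^u\int_s^TS^j|Z|^2dt'\le2\,\E^u\int_s^TS^j\big(S(T)-S\big)\,dS
\le2\,\E^u\int_s^T\frac{S^{j+1}}{j+1}\,dS=2\,j!\,F_{j+1}(s).
\]
Inserting this in \eqref{hardy} proves \eqref{chain}.

\emph{Step 2: the chain can be iterated without remainder.}
Define
\[
\bar F_j=\sum_{i\ge0}\mathcal R^if_{j+i}\in[0,\infty],\qquad
\tilde F_j=(F_j-\bar F_j)^+ .
\]
Since $\bar F_j=f_j+\mathcal R\bar F_{j+1}$, \eqref{chain} implies
$\tilde F_j\le\mathcal R\tilde F_{j+1}$. We show that $\tilde F_0=0$. In this
step constants may depend on $u$ and $b$.

By \eqref{energy}, $\|S(T)\|_{L^j(\PP^u)}\le Cjb_j$. By \eqref{doubling} and
$j^j/j!\le e^j$, we have $b_j^j\le C^jb_1\cdots b_j$. So for some $C_1$,
\[
\tilde F_j\le\frac{\E^uS(T)^{j+1}}{(j+1)!}\le N_j:=C_1^{j+1}b_1\cdots b_{j+1}.
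\]
Put
\[
\psi(t)=\sup_{j\ge0}\ \sup_{s\ge t}\frac{\tilde F_j(s)}{2^jN_j},\qquad
\eta(t)=\int_t^T(s-t)^{2\nu-1}\psi(s)\,ds .
\]
Fix $m\ge1$. The terms with $j\ge m$ are at most $2^{-m}$. For $j<m$ we use
$\tilde F_j\le\mathcal R\tilde F_{j+1}$ and $N_{j+1}/N_j\le C_1b_{m+1}$. This
gives
\[
\psi(t)\le2^{-m}+Cb_{m+1}\eta(t),
\]
with $C$ independent of $m$. The function $\psi$ is nonincreasing. Splitting
the integral that represents $\eta'$ at $s=t+\delta$, we get, for a.e.\ $t$,
\[
|\eta'(t)|\le\delta^{2\nu-1}\psi(t)+(2\nu-1)\delta^{-1}\eta(t).
\]
The choice $\delta=b_{m+1}^{-1/(2\nu)}$ yields
\[
|\eta'|\le Cb_{m+1}^{1/(2\nu)}(2^{-m}+\eta).
\]
Hence $\eta$ needs time at least $C^{-1}b_{m+1}^{-1/(2\nu)}$ to fall from
$2^{-m+1}$ to $2^{-m}$. By \eqref{DC} it cannot fall from a positive value to
zero in finite time. As $\eta(T)=0$, we conclude that $\eta=0$. Then
$\psi\le2^{-m}$ for all $m$, and $\tilde F_0=0$.

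\emph{Step 3: summation.}
By Step 2 and Fubini's theorem,
\[
J(u)-V\le\bar F_0(0)=\E^u\int_0^T\sum_{j\ge0}
\frac{\big(C_0t^{2\nu}S(t)\big)^j}{(2\nu j)!\,j!}\,|\tilde g(t)|^2dt .
\]
Now $(2\nu j)!\ge(j!)^{2\nu}$, and for $z\ge0$
\[
\sum_{j\ge0}\frac{z^j}{(j!)^{2\nu+1}}
\le\Big(\sum_{j\ge0}\frac{z^{j/(2\nu+1)}}{j!}\Big)^{2\nu+1}
=\exp\big\{(2\nu+1)z^{1/(2\nu+1)}\big\}.
\]
This proves \eqref{ver} with $\tilde g$ in place of $g$. The weight is adapted
and nondecreasing, so \eqref{equiv} finishes the proof.
\end{proof}

The two theorems match. To state the quantitative part, let $\A_R$ be the set
of controls whose deviation satisfies $|v|\le R$, and let $C_*(R)$ be the least
constant such that
\[
J(u)-V\le C_*(R)\,\|g\|_u^2\qquad\text{for all }u\in\A_R .
\]

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumption \ref{ass:1} hold.
\begin{enumerate}
\item[(i)] For a doubling gauge $b$, all extremals in $\A\{b\}$ are optimal if
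and only if \eqref{DC} holds.
\item[(ii)] An extremal is optimal if
$\E^u\exp\{\delta\En(u)^{1/(2\nu+1)}\}<\infty$ for some $\delta>0$. For each
$0<a<1/(2\nu+1)$, the extremals with $\E^u\exp\{\En(u)^a\}<\infty$ attain every
cost in $[V,\infty)$.
\item[(iii)] There is $C$ such that for all large $R$,
\[
C^{-1}R^{2/(2\nu+1)}\le\log C_*(R)\le CR^{2/(2\nu+1)} .
\]
Moreover, for each $c>0$ and all large $R$, some $u\in\A_R$ satisfies
\begin{equation}\label{near}
|J(u)-V-c|+\|g\|_u\le\exp\big\{-C^{-1}R^{2/(2\nu+1)}\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Theorems \ref{thm:folk} and \ref{thm:ver}.

For (ii), recall that for $s\ge1$, the variable $\exp\{\delta\En(u)^{1/s}\}$ is
integrable for some $\delta>0$ exactly when $\|\En(u)\|_{L^j}=O(j^s)$. Apply
Theorem \ref{thm:ver} with $b_j=j^{2\nu}$. Then apply Theorem \ref{thm:folk}
with $b_j=j^{s-1}$, where $2\nu+1<s<1/a$.

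If $u\in\A_R$, then $S(T)\le TR^2/2$, and by \eqref{energy} $u$ lies in the
class of the constant gauge. The upper bound in (iii) thus follows from
\eqref{ver}.

To prove \eqref{near}, apply Lemma \ref{lem:debt} with $t_0=0$, $\Xi=0$ and
$\tau_1=\dots=\tau_N=T/(6N)$. Its hypotheses hold for large $N$. By
\eqref{cap}, $|v|^2\le CN^{2\nu+1}$. By \eqref{ident},
\[
J(u)-V=c-\E^uD_N,\qquad \tilde g=\LL D_N .
\]
Hence \eqref{decay} and \eqref{equiv} give
\[
|J(u)-V-c|+\|g\|_u\le CN^{2\nu}\zeta^{N/2}.
\]
Take for $N$ the integer part of a small multiple of $R^{2/(2\nu+1)}$. Then
$u\in\A_R$ and \eqref{near} holds. The case $c=1$ gives the lower bound on
$C_*(R)$.
\end{proof}

\begin{rmk}
Let $Q=G=0$. Then $v=u$, and $\A_R$ consists of the adapted controls with
values in a compact ball, as in \cite{MST2}. For $c=1$ and large $R$, the
control in \eqref{near} has $J(u)-V\ge1/2$. It nevertheless satisfies the
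near-maximum condition of \cite{MST2},
\[
\E^u\int_0^T\langle\mathcal H_u,u'-u\rangle\,dt\ge-\varepsilon
\qquad\text{for all }u'\in\A_R,
\]
with $\varepsilon=2R\sqrt T\exp\{-C^{-1}R^{2/(2\nu+1)}\}$. So a control of
amplitude $O((\log1/\varepsilon)^{\nu+1/2})$ can pass this test at tolerance
$\varepsilon$ and still be far from optimal.
\end{rmk}

\section{Conclusion}

In the time-invariant LQG problem with unconstrained controls, convexity does
not make the partially observed maximum principle sufficient once the
observation responds to the control. No polynomial moment condition repairs
this. Among moment classes with a doubling gauge, sufficiency holds exactly
under condition \eqref{DC}, which depends on the system only through its
relative degree. The same degree fixes the growth of the best constant in the
near-optimality estimate. Our proofs rely on the separation formula, and we
have not treated nonlinear dynamics or a backward state. Nor do we claim that
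the extremals constructed here are local minima.

\begin{thebibliography}{99}

\bibitem{APS} D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted
repeated games with imperfect monitoring, Econometrica 58 (1990) 1041--1063.

\bibitem{Bang} T. Bang, The theory of metric spaces applied to infinitely
differentiable functions, Math. Scand. 1 (1953) 137--152.

\bibitem{DHR} F. Delbaen, Y. Hu, A. Richou, On the uniqueness of solutions to
quadratic BSDEs with convex generators and unbounded terminal conditions, Ann.
Inst. H. Poincar\'e Probab. Statist. 47 (2011) 559--574.

\bibitem{HP} J. M. Harrison, S. R. Pliska, Martingales and stochastic integrals
in the theory of continuous trading, Stochastic Process. Appl. 11 (1981)
215--260.

\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes,
2nd ed., Springer, 2003.

\bibitem{LT} X. Li, S. Tang, General necessary conditions for partially
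observed optimal stochastic controls, J. Appl. Probab. 32 (1995) 1118--1137.

\bibitem{MST1} Q. Meng, Q. Shi, M. Tang, A revisit to optimal control of
forward-backward stochastic differential system with observation noise,
arXiv:1708.03008.

\bibitem{MST2} Q. Meng, Q. Shi, M. Tang, Partial information near-optimal
control of forward-backward stochastic differential system with observation
noise, arXiv:1708.03004.

\bibitem{San} Y. Sannikov, Games with imperfectly observable actions in
continuous time, Econometrica 75 (2007) 1285--1329.

\bibitem{SWXX} J. Sun, J. Wen, J. Xiong, W. Xu, Near optimal controls for
partially observed stochastic linear quadratic problems, arXiv:2506.11778.

\bibitem{Tac} S. T\"acklind, Sur les classes quasianalytiques des solutions des
\'equations aux d\'eriv\'ees partielles du type parabolique, Nova Acta Soc.
Sci. Upsal. (4) 10 (1936) 1--57.

\bibitem{Tang} S. Tang, The maximum principle for partially observed optimal
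control of stochastic differential equations, SIAM J. Control Optim. 36 (1998)
1596--1617.

\bibitem{TZL} Y. Tang, Y. Zheng, N. Li, Analysis of the optimization landscape
of linear quadratic Gaussian (LQG) control, Math. Program. 202 (2023) 399--444.

\bibitem{WWX} G. Wang, Z. Wu, J. Xiong, Maximum principles for forward-backward
stochastic control systems with correlated state and observation noises, SIAM
J. Control Optim. 51 (2013) 491--524.

\bibitem{WWX2} G. Wang, Z. Wu, J. Xiong, A linear-quadratic optimal control
problem of forward-backward stochastic differential equations with partial
information, IEEE Trans. Automat. Control 60 (2015) 2904--2916.

\bibitem{Won} W. M. Wonham, On the separation theorem of stochastic control,
SIAM J. Control 6 (1968) 312--326.

\bibitem{ZLX} S. Zhang, X. Li, J. Xiong, A stochastic maximum principle for
partially observed stochastic control systems with delay, arXiv:2010.07270.

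\bibitem{ZT} Y. Zheng, Y. Tang, No spurious local minima in full-order linear
quadratic Gaussian control, arXiv:2609.32875.

\bibitem{Zhou} X. Y. Zhou, Stochastic near-optimal controls: necessary and
sufficient conditions for near-optimality, SIAM J. Control Optim. 36 (1998)
929--947.

\end{thebibliography}

\end{document}
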